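# Quasi-Termination for Functional Uncertainty by Counting Forks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1996, Backofen gave rewrite rules for feature descriptions with functional uncertainty. He stated that, under a particular control, every prime clause has finitely many derivatives and is equivalent to the solved ones among them. For the proof he referred to an adaptation of his earlier two-phase decision procedure. We give a short, self-contained proof. The printed rules need two small corrections, without which the statement is false, and derivatives are counted up to renaming of new variables. The main step is a count of the branching nodes of a clause, which does not depend on the special control. It gives the same theorem for every control that simplifies first, provided that equations for eliminated new variables are ignored.

## 1 Introduction

Functional uncertainty [4, 5] is the device by which Lexical-Functional Grammar describes long-distance dependencies. For a regular language L, the constraint xLy says that some feature path in L leads from x to y. In the standard example, *s topic x* ∧ *s comp\* obj x* makes the topic of a sentence the object of a clause embedded at any depth. Features are functional, so two uncertain paths that leave the same node interact. A solver compares them and splits one at the end of the other. On a cyclic description this can go on forever.

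Kaplan and Maxwell [4] decided satisfiability under an acyclicity condition. Backofen [1, 2] removed the condition with an algorithm in two phases. The first records which paths diverge and may loop, though only through finitely many clauses. The second resolves the divergences. In [3] he cast both methods as controls on one set of rules. Theorem 7 of that paper says that the control <ᵠ, written <^quasi there, is quasi-terminating and complete. The argument offered rests on six admissibility conditions, a lexicographic termination ordering, a decomposition function designed for the cyclic case, and an adaptation of [2] that is not spelled out.

In this paper we prove that theorem directly, after making two necessary corrections to the rules (Section 5). No result of [1, 2, 3] is used. The idea is that the rules fold a graph, and folding does not increase its total amount of branching. Every node created on the way ends up at, or one edge after, a *fork*, a node with two different features. So the graph stays small, whenever the divergences are resolved. Completeness follows by letting a solution choose the derivation, in one argument for all the rules. The simplest decomposition function of [3], proposed there only for acyclic clauses, turns out to suffice. The control <ᵠ enters only at the very end, to bound the number of logically vacuous equations that a clause accumulates.

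Several ingredients are borrowed. The rules are Backofen's, as is the insight that path terms must be kept to length two, and Lemma 2 is a form of his condition Ad2. Our count is an Euler characteristic argument of the kind familiar from Stallings foldings [7]. Finite monoids for regular constraints, and completeness through a shrinking solution, are standard for quadratic word equations (see [6]). As we recall it, [2] also argues by an ordering on path valuations.

Sections 2 and 3 fix the syntax and the input and output clauses. Sections 4 and 5 give the rules and their basic properties. Section 6 contains the count and the theorems.

## 2 Preliminaries

We use sorts A, B, first-order variables x, y, z, u, path variables μ, ν, λ, δ, and a finite set F of features f, g. A *path* is a word over F. We write v ≺ w if v is a proper prefix of w. We write v ∐ w if v and w *diverge*, that is, continue with different features after a common, possibly empty, prefix. Exactly one of v = w, v ≺ w, w ≺ v and v ∐ w holds.

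A *simple term* s, t is a feature or a path variable. A *term* p, q is simple or is a concatenation p∘q, in which case it is *complex*. A *clause* is ⊥ or a finite set of constraints, read as a conjunction. The constraints are:

- sort restrictions Ax and equations x ≐ y;
- *edges* x[p]y, saying that the path p leads from x to y;
- path restrictions p ∈ L, with L a regular language;
- *relations* p ∐ q, p ≺ q and p ≐ q, where ∐ and ≐ are unordered.

We call the relations p ≺ q and p ≐ q *requests*, and write p ≼ q for either of them. The edges of a clause form a graph, whose *nodes* are the first-order variables occurring in them. Two simple terms are *unrelated* if they are distinct and are not the two sides of any relation in the clause.

An interpretation reads features as partial functions and sorts as disjoint sets. A *solution* assigns elements to the first-order variables and **non-empty** paths to the path variables so that all constraints hold.

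## 3 Prime and Solved Clauses

As in [3], an equation x ≐ y is allowed only if x has no other occurrence in the clause. The input clauses are the *prime* ones: all terms are simple, there are no relations, and each path variable labels at most one edge. The constraint xLy is expressed by x[μ]y ∧ μ ∈ L; if the empty path is in L, it gives the separate case x = y.

A clause other than ⊥ is *simplified* if

1. it has no requests and no complex terms;
2. each first-order variable has at most one sort, and at most one outgoing edge for each feature;
3. each term has at most one path restriction, and none is p ∈ ∅ or a false restriction f ∈ L.

A clause is *solved* if it is ⊥, or if it is simplified, has no divergences, and every edge labelled by a path variable is the only edge leaving its node.

Fix a prime clause φ. Variables that do not occur in φ are *auxiliary* and are read existentially. Thus an *X-solution* of a clause derived from φ is the restriction of a solution to the first-order variables of φ. Derived clauses are always identified up to renaming of auxiliary variables. A set of clauses is read as a disjunction.

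## 4 Simplification Rules

The following rules are those of [3, Figure 1]. A rule replaces the constraints on the left by those on the right, unless it says "add". A substitution μ ← p acts on the rest of the clause. To *merge z into y* is to replace z by y everywhere and then add z ≐ y; nothing is done if z is y.

| Rule | Premise | Conclusion | Condition |
|---|---|---|---|
| (Join) | p ∈ L, p ∈ L′ | p ∈ L ∩ L′ | L ≠ L′ |
| (Empty) | p ∈ ∅ | ⊥ | |
| (FClash) | f ∈ L | ⊥ | f is not in L |
| (SClash) | Ax, Bx | ⊥ | A ≠ B |
| (DClash1) | s ∐ s | ⊥ | |
| (DClash2) | s∘μ ∐ s | ⊥ | |
| (Div1) | s∘μ ∐ s∘ν | μ ∐ ν | |
| (Div2) | s∘μ ∐ ν, s ∐ ν | s ∐ ν | |
| (DivInst) | s∘μ ∐ g | s ∐ g | |
| (Triv1) | f ∐ g | nothing | f ≠ g |
| (Triv2) | f∘s ∐ g∘t | nothing | f ≠ g |
| (RelD) | s∘μ ∐ ν | add s ∐ ν or s ≺ ν | s, ν unrelated |
| (Eq1) | x[f]y, x[f]z | x[f]y; merge z into y | y ≠ z |
| (Eq2) | s ≐ μ, x[s]y, x[μ]z | x[s]y; μ ← s; merge z into y | |
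| (Pre) | s ≺ μ, x[s]y, x[μ]z | x[s]y, y[μ]z; μ ← s∘μ | s ≠ μ |
| (DecFeat) | f∘μ ∈ L | μ ∈ f⁻¹L | |
| (DecClash) | μ∘ν ∈ L | ⊥ | all words of L have length 1 |
| (Dec) | μ∘ν ∈ L | μ ∈ P, ν ∈ S | (P, S) ∈ DFun(L) |

We say that (Pre) and (Eq2) *serve* the request in their premise.

Write w⁻¹L = {v : wv ∈ L}. We let DFun(L) contain one pair for each of the finitely many quotients K of L, namely

P = {w ≠ ε : w⁻¹L = K}, S = K ∖ {ε}.

Then PS ⊆ L, and if vw ∈ L with v and w non-empty, then v ∈ P and w ∈ S for some pair. These two properties define a *decomposition function* in [3].

**Lemma 1.** *Starting from the languages of φ, the rules produce only finitely many languages.*

*Proof.* Intersect the syntactic congruences of {ε} and of the languages of φ. This gives a congruence of finite index on F\*. The unions of its classes form a finite family, closed under Boolean operations and quotients. If L is in the family, then w⁻¹L depends only on the class of w. So the components of DFun(L) are in the family too. ∎

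## 5 Generating Solved Clauses

The two (Relate) rules below form the set R_pre, and the other four form R_solve. Each occurrence of ≼ in a conclusion is an independent choice between ≺ and ≐.

| Rule | Premise | Conclusion | Condition |
|---|---|---|---|
| (Relate1) | x[μ]y, x[ν]z | add μ ≐ ν, μ ≺ ν, ν ≺ μ or μ ∐ ν | μ, ν unrelated |
| (Relate2) | x[f]y, x[μ]z | add f ≐ μ, f ≺ μ or f ∐ μ | f, μ unrelated |
| (Inst) | μ ∐ f | add g ≼ μ | f ≠ g |
| (Solv1) | μ ∐ ν | add f ≼ μ and g ≼ ν | f ≠ g |
| (Solv2) | μ ∐ ν, x[μ]y, x[ν]z | x[δ]u, u[μ]y, u[ν]z, μ ∐ ν, f ≼ μ, g ≼ ν; μ ← δ∘μ, ν ← δ∘ν | f ≠ g; δ, u new |
| (Intro) | f ≼ μ, x[μ]y | add x[f]u | no f-edge leaves x; u new |

As in [3], (Solv1) and (Solv2) are alternatives of a single rule. An application of one of the first five rules is a *guess*. It is a *solving guess* for (Inst), (Solv1) and (Solv2).

We have repaired the misprinted edges in (Solv2), and we let a merge act on the retained edge too, as the convention on equations requires. Beyond this, we make two corrections to [3].

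**(C1)** *The rules of R_solve use ≼ where [3] prints ≺.* Otherwise completeness fails. The clause x[f]y ∧ x[μ]z ∧ μ ∈ {g}, with f ≠ g, is satisfiable, and its only consistent guess is f ∐ μ. The printed (Inst) then forces μ to have length at least two.

**(C2)** *Guesses are made only in simplified clauses.* This is assumed in the proof of [3, Proposition 5], but the printed control does not enforce it. Without it, finiteness fails. From x[μ]y ∧ x[ν]z one can guess μ ∐ ν and then repeat (Solv2) forever, gaining a node each time and never applying (Intro).

From now on, a *derivation* starts from φ, obeys (C2), and uses a rule of this section only when no simplification rule applies. Its clauses are the *derivatives* of φ. By inspection, edge labels stay simple and a path variable never labels two edges. A path variable loses its edge only when (Eq2) removes it from the clause. Feature edges are never lost, although they may be merged.

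**Lemma 2 (Common origin).** *In the graph of a derivative, identify the nodes that repeated use of (Eq1) would merge. Then the two sides of each relation label walks from a common node, except possibly for requests that stem from a solving guess.*

*Proof.* Nodes once identified stay identified, since feature edges persist. Each substitution μ ← p replaces the edge labelled μ by a walk labelled p with the same ends, so it preserves the claim. The relations produced by R_pre, and the divergence retained by (Solv2), have the property. (RelD) and (DivInst) shorten one of two walks with a common origin. (Div1) removes their first edge, which they share because, after the identification, no node has two outgoing edges with the same label. ∎

Call a request *dead* if it has the form f ≺ g or f ≐ g∘μ, or if f ≠ g and it has the form f ≐ g or f ≺ g∘μ. A dead request is false and cannot be served. By (C2), no guess follows its appearance.

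**Lemma 3 (Short terms).** *In every derivation:*

*(a) every term is simple or the concatenation of two simple terms;*

*(b) a request is unchanged until it is served or becomes dead;*

*(c) if no simplification rule applies, then all terms outside dead requests are simple, and every request that is not dead stems from the latest guess, a solving one, and admits (Intro).*

*Proof.* The reason is that no variable is split twice in one run of simplifications. By (C2), it suffices to follow the derivation from one guess to the next. Between guesses, complex terms arise only from prefix requests, and new requests only from complex terms. So there is nothing to prove before the first guess, or after R_pre has guessed a divergence or an equality; (Eq2) serves the latter at once.

In the other cases, fix a set of *pivots*: {μ} if the guess is μ ≺ ν, {δ} for (Solv2), and F otherwise. A variable ν has *moved* if the guess or a later step has substituted some π∘ν for it. A term is *upper* if it is simple and has not moved, or if it is π∘ν with π a pivot and ν moved. We maintain three statements.

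- (I1) No pivot has moved, and every complex term is upper.
- (I2) The sides of a divergence are both upper, or both moved variables.
- (I3) A request that is not dead is π ≼ ν, where π is a pivot and the variable ν is neither moved nor a pivot. If π is a variable, the request is π ≺ ν.

The two requests added by (Solv2) are exempt from (I3) until the first (Intro). Before that step the graph changes only by (Pre), so u has no outgoing feature edge and these requests cannot be served.

The statements hold just after the guess. Serving π ≼ ν replaces ν, which by (I1) occurs in no complex term, by the upper term π∘ν or π. If there is a second request for ν, then the pivots are features and that request becomes dead. (RelD) applies to π∘μ ∐ ν only if ν ≠ π, and ν has not moved by (I2). So the added relation has a permitted form, as do the results of (Div1) and (DivInst). No other step creates a relation or a complex term. This gives (a) and (b).

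Now suppose that no simplification rule applies. No path restriction has a complex term, because of (DecFeat) and (Dec). By (I2), a divergence with a complex term has one of three forms.

- For π∘μ ∐ π′∘ν, (Div1) or (Triv2) would apply.
- For π∘μ ∐ g, (DivInst) would apply.
- For π∘μ ∐ ν, one of (DClash2), (RelD) and (Div2) would apply, unless π ≼ ν is present. But then Lemma 2, applied to the divergence, shows that this request could be served.

By Lemma 2 again, a remaining request that is not dead stems from a solving guess. It is f ≼ μ, and μ labels an edge. As it cannot be served, (Intro) applies. This gives (c).

Finally, consider the first (Intro) after (Solv2). No request has died, since the pivot was a variable. By (c), all terms are simple and only the two exempt requests remain. We start the argument afresh there, with pivots F and no variable moved. ∎

We note a consequence of (c). The requests added by one guess have different features. Hence, after (Intro), the only applicable simplification step is the one that serves the request concerned, and it must come next. In particular, each solving guess leads to at most three new nodes, and no others are created.

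## 6 Controlling Rule Application

A *control* is a partial order on the rules. It permits a step only if no smaller rule is applicable. We consider the controls that *simplify first*, that is, put every simplification rule before all other rules. These are the extensions of the control <^basic of [3]. The control <ᵠ also puts R_pre before R_solve. The Kaplan–Maxwell control of [3] does the opposite.

**Lemma 4 (Counting forks).** *If φ has n first-order variables and m edges, then every derivative has at most n + 3m + 3 nodes and n + 4m + 4 edges.*

*Proof.* Let d(x) be the number of edges leaving x, and define the *excess* of a clause as

e = Σₓ max(d(x) − 1, 0).

Initially e ≤ m. Only five rules change the graph.

- (Pre), (Eq1) and (Eq2) remove an edge from a node with d ≥ 2, which lowers e by one. They then attach one edge or merge two nodes, which raises e by at most one.
- (Solv2) lowers e by one at x and raises it by one at u.
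- (Intro) raises e by one. The next step serves the request and takes this back, since the new node has no outgoing edge.

So e ≤ m + 1 always, and e ≤ m in simplified derivatives.

A *fork* is a node with outgoing edges for two different features. We claim that in a simplified derivative every auxiliary node is a fork or the end of a feature edge leaving a fork. Consider a solving guess, and the node that the variables in its requests leave; for (Solv2) this is u. If a simplified clause is reached again, the requests have been served at that node, by Lemma 3(b). So the node has an f-edge and a g-edge. (For (Inst), Lemma 2 supplies the f-edge.) The nodes created for this guess are this fork or its feature successors. Since feature edges persist, later steps preserve this, and the claim follows.

Each fork x contributes d(x) − 1 ≥ d(x)/2 ≥ 1 to e. So a simplified derivative has at most m forks, at most 2m edges leaving forks, and at most n + 3m nodes. Any other derivative has at most three more nodes than φ or than the clause in which the latest guess was made. Finally, the number of edges is at most e plus the number of nodes. ∎

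**Lemma 5 (Completeness).** *Under any control that simplifies first, φ has the same X-solutions as the set of its solved derivatives, in every interpretation.*

*Proof.* A solution of the conclusion of a rule gives a solution of its premise: for each substitution μ ← p, give μ the value of p. So derivatives have no extra X-solutions.

Conversely, suppose a rule applies to a clause with a given solution. Then one of its alternatives has a solution with the same values on the old first-order variables:

- For R_pre and (RelD), choose the relation that holds. In (RelD), s∘μ ∐ ν excludes ν = s and ν ≺ s.
- For (Dec), use the defining property of DFun.
- For (Inst), let g be the first feature of μ.
- To solve μ ∐ ν, write the values as wfv and wgv′ with f ≠ g. Use (Solv1) if w is empty. Otherwise use (Solv2), giving δ, μ, ν the values w, fv, gv′. Here and for (Inst), (C1) covers paths that end with the chosen feature.
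- For (Pre), delete the prefix s from the value of μ.

A new node takes the element reached along its edge. Functionality of features justifies (Pre) and the merges. The other rules keep the solution, and the rules yielding ⊥ cannot apply.

Start with a solution of φ. Apply permitted rules for as long as possible, always choosing such an alternative. We show that this stops. (Pre), (Eq2) and (Solv2) decrease the total length of the values of the path variables in the clause, and no rule increases it. So an infinite derivation has a tail without these three rules, and hence without (Intro). In this tail there are no new path variables, and a relation between simple terms that are not both features is never removed. Each guess and each use of (RelD) adds a new such relation, so these steps also cease. Every remaining rule decreases

(number of constraints other than equations x ≐ y) + 2 · (number of occurrences of ∘),

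which is a contradiction.

The last clause is satisfiable, so it has no dead request. No rule applies to it, since otherwise a minimal applicable rule would be permitted. By Lemma 3(c) it has no requests or complex terms, and so it is simplified. A divergence would admit (Triv1), (Inst) or (Solv1). So it has no relations at all, and a variable edge with another edge leaving the same node would admit a rule of R_pre. Hence the clause is solved. ∎

Call an equation z ≐ y *vacuous* if z is auxiliary. As z occurs nowhere else, such an equation affects neither the X-solutions nor the applicability of any rule.

**Theorem 6.** *Take the rules with corrections (C1) and (C2), the function DFun of Section 4, and any control that simplifies first. Every prime clause φ has finitely many derivatives, up to renaming of auxiliary variables and deletion of vacuous equations. It has the same X-solutions as the set of its solved derivatives.*

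*Proof.* Once vacuous equations are deleted, each auxiliary variable is a node or labels an edge. Lemma 4 therefore bounds the number of variables. Terms have length at most two by Lemma 3, the languages come from a finite set by Lemma 1, and the sorts are those of φ. Only finitely many clauses can be built from this material. The second claim is Lemma 5. ∎

Under <ᵠ the vacuous equations need not be deleted. This is Theorem 7 of [3].

**Theorem 7.** *For the rules with corrections (C1) and (C2), there is a single decomposition function such that every prime clause φ has finitely many <ᵠ-derivatives, up to renaming of auxiliary variables. Moreover, φ has the same X-solutions as the set of its solved <ᵠ-derivatives.*

*Proof.* By Theorem 6, it suffices to bound the number of solving guesses in a <ᵠ-derivation, since each leads to at most three new nodes.

Call a clause *separated* if any two edges leaving the same node carry different features, or carry terms s, t with s ∐ t in the clause. Under <ᵠ, a guess is a solving guess exactly when it is made in a separated clause. Suppose a solving guess is followed by another guess. We show that the next guess is again made in a separated clause, and that this clause has more feature edges. Lemma 4 then gives the bound.

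Between the two guesses no request dies. Nor does any constraint s ∐ s or s ∐ s∘μ appear, since simplification would then end in ⊥. So for each request f ≼ μ of the guess, the f-edge beside μ is still missing: otherwise f ∐ μ would be present, and serving the request would produce such a constraint. The steps therefore fall into stages. Each stage opens with (Solv2) or (Intro), which adds an edge x[π]u to a new node, and continues with simplification. Requests whose edges are missing wait for a later stage. We check that a stage preserves separation.

A stage that serves π ≐ μ just replaces the label μ by π and renames the end of its edge. Any other stage merges nothing and moves some variable edges to u. They all come from x, by Lemma 2, because the only edge into u does. Let λ be moved, and let t be another label originally at x that is not moved before λ. Unless this is the pair retained by (Solv2), λ ∐ t becomes π∘λ ∐ t. This constraint must disappear, in one of two ways.

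- The term t moves too, and (Div1) leaves λ ∐ t.
- (Div2) or (DivInst) leaves π ∐ t. Then t never moves in this stage, since that would produce π ∐ π∘t.

So the edges at u and at x are separated again, and the other nodes are unaffected. At least one stage opens with (Intro), and none merges two feature edges. Hence their number has grown. ∎

Decidability of satisfiability follows as usual. A solved clause other than ⊥ is satisfiable unless it contains μ ∈ {ε}: choose a permitted non-empty word for each path variable, and replace its edge by a chain of feature edges through new elements. So one can enumerate the derivatives, skipping repetitions, and look for such a clause. By Theorem 6, this works on cyclic inputs under any control that simplifies first, including the Kaplan–Maxwell control of [3], provided the test for repetitions ignores auxiliary names and vacuous equations.
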